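# Avalanche fronts in the mean-field limit of excitatory integrate-and-fire networks with multi-scale connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ excitatory, non-leaky integrate-and-fire neurons placed uniformly on a torus. Each receives spikes from its $v(N)=o(N)$ nearest neighbors and from a sparse random set of distant neurons, both degrees growing faster than $\log N$. Spikes arrive after a vanishing synaptic delay plus a conduction delay proportional to distance. The McKean–Vlasov equation of this network has discontinuous solutions and does not determine their jumps. We identify the missing law: a jump either starts spontaneously or is carried by a front, whose speed is set by the local distribution of membrane potentials. We prove a comparison principle for the resulting free boundary problem. For all but countably many values of a constant added to the external drive, this problem has a unique global solution, the network converges to it almost surely, and chaos propagates. The limit depends on the size of the microcircuits, through the ratio of their radius to the synaptic delay. In a planar single-spike example, the front obeys Fermat's principle with an explicit speed as the noise vanishes.

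**Contents.** 1. The spiking network. 2. Analysis of the limit equation. 3. Convergence and propagation of chaos. 4. Discussion.

---

This paper derives the macroscopic equation of a spatially extended spiking network in which bursts of activity can travel. We use the cortical architecture proposed by Touboul [18]: a dense *microcircuit* of $v(N)=o(N)$ nearest neighbors, a sparse random *macrocircuit*, and delays that grow with distance. For diffusions with Lipschitz interactions, he proved convergence to a non-local McKean–Vlasov equation; see also [14] for neighborhoods of macroscopic size. In his limit each microcircuit collapses to a point. It transmits nothing across the field, and its size leaves no trace. That paper ends by asking what role microcircuits play in the dynamics.

For spiking neurons, a positive fraction of an excitatory population can fire at one instant [3]. Such an avalanche may ignite the overlapping microcircuits, and these the next ones. Each step has vanishing length, but also vanishing duration. Microcircuits can therefore carry activity over macroscopic distances in finite time. No jump rule applied separately at each point can describe this.

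Avalanches are well studied in fully connected networks. Delarue, Inglis, Rubenthaler and Tanré [5] showed that the limit points are *physical* solutions, whose jumps are as small as possible. Uniqueness under conditions on the initial law is proved in [6, 15]. Cuchiero, Rigger and Svaluto-Ferro [4] proved convergence to the minimal solution after a perturbation of the initial condition. There are extensions to several interacting populations [16] and to locally finite graphs [11]. None of these limits contains a front moving in macroscopic space.

Traveling waves, on the other hand, have long been computed in deterministic integrate-and-fire media [7, 10, 17]. Falgas-Ravry and Sarkar [8] determined when a large local outbreak spreads in bootstrap percolation on a random geometric graph. To our knowledge, no limit theorem has connected such propagation with the mean-field dynamics of noisy neurons.

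We prove such a theorem, in every dimension and globally in time. The limit is the McKean–Vlasov equation together with a law of motion for its discontinuities (Definition 4). No regularity is assumed for the fronts, which may appear, merge or stop. The main result, Theorem 9, gives existence, uniqueness and almost sure convergence. It requires excitatory weights, no leak, degrees much larger than $\log N$, and a drive level outside a countable set. That set cannot be removed from the uniqueness statement (Remark 12). Proposition 6 gives the velocity of a smooth bistable front. Proposition 11 gives an example in which $v(N)$ decides whether a local stimulus remains local or invades the field.

Several tools are borrowed. Half-relaxed limits and barriers built from planar profiles come from the viscosity approach to fronts [1, 2, 12]. Lemma 3 adapts Weinberger's recursion [19]. Comparison over shrinking space-time balls is used for free boundary problems in [13]. Discarding countably many shifts of a monotone family is a device used in [4]. The difficulty specific to our problem is that the nonlinearity driving a front is itself unknown. It depends on the whole past of the solution, may be discontinuous in space, and may have any number of fixed points.

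Section 1 presents the network. Section 2 formulates the limit problem and proves the comparison principle. Section 3 proves convergence. Apart from textbook facts, the proofs are self-contained.

## 1. The spiking network

Let $\Gamma=\mathbb R^d/\mathbb Z^d$, with $d\ge1$. Neuron $i$ has a uniform location $r_i\in\Gamma$ and a noise $Z^i$, a copy of a continuous real process $Z$ that includes the initial potential. The standard choice is $Z_t=\xi+\sigma B_t$, with $B$ a Brownian motion. The macrocircuit is given by Bernoulli variables $\chi_{ij}$, $i\ne j$, of parameter $\beta=\beta(N)$, and $\chi_{ii}=0$. All these variables are independent, and the sequence $(r_i,Z^i)$ is the same for all $N$.

The microcircuit $\mathcal V(i)$ consists of the $v=v(N)$ other neurons closest to $r_i$. The delays are
$$\tau_{ij}=\tau_s+|r_i-r_j|/c,$$
with $c\in(0,\infty)$ fixed and $\tau_s=\tau_s(N)\ge0$.

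The cumulated synaptic input $U^i$ and the spike count $M^i$ vanish for $t<0$. For $t\ge0$,
$$
\begin{aligned}
U^i_t&=\frac{\bar J}{v}\sum_{j\in\mathcal V(i)}M^j_{t-\tau_{ij}}+\frac1{N\beta}\sum_{j=1}^N\chi_{ij}J(r_i,r_j)M^j_{t-\tau_{ij}},\\
M^i_t&=g\Big(\sup_{0\le s\le t}\big\{Z^i_s+I(s,r_i)+U^i_s\big\}\Big),
\end{aligned}\tag{1}
$$
where $I$ is the external drive. Delays between distinct neurons are almost surely positive, so (1) has a unique solution, built step by step in time. Both $U^i$ and $M^i$ are nondecreasing in $t$ and in $I$.

For $g(x)=\lfloor x_+\rfloor$ this is the non-leaky integrate-and-fire model, written as in [5]. The potential $Z^i+I+U^i-M^i$ is lowered by $1$ whenever it reaches the threshold $1$. For $g=\mathbf 1_{[1,\infty)}$ each neuron fires once, as in the particle systems associated with the supercooled Stefan problem [4, 6].

Let $\varepsilon$ be the radius of a ball of volume $v/N$, and let $\ell=\varepsilon+\tau_s$. We assume throughout:

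- **(H1)** $\bar J\ge0$, the function $J\ge0$ is continuous, and $I$ is continuous.
- **(H2)** For every $T$, the variable $\|Z\|_T=\sup_{s\le T}|Z_s|$ has a finite exponential moment of some positive order.
- **(H3)** $g\ge0$ is nondecreasing and right-continuous, and $g(x)\le C+\gamma x_+$ with $\gamma\big(\bar J+\sup_r\int_\Gamma J(r,q)\,dq\big)<1$.
- **(H4)** $v/N\to0$, $v/\log N\to\infty$, $N\beta/\log N\to\infty$, $\tau_s\to0$, and $\varepsilon/\ell\to\kappa\in[0,1]$.

For bounded $g$, (H3) does not restrict the weights. If $\tau_s=0$, then $\kappa=1$.

Let $\zeta$ be uniform on the closed unit ball $\mathbb B\subset\mathbb R^d$ and independent of $Z$. The two circuits of neuron $i$ are described by the measures
$$\mu_i=\frac1v\sum_{j\in\mathcal V(i)}\delta_{((r_j-r_i)/\varepsilon,\,Z^j)},\qquad \nu_i=\frac1{N\beta}\sum_j\chi_{ij}\,\delta_{(r_j,Z^j)} .$$

**Proposition 1.** *On an event of probability one that does not depend on $I$, the following hold for every sequence $i_N\le N$ and every $T$.*

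1. *The radius of $\mathcal V(i_N)$ is at most $(1+o(1))\varepsilon$.*
2. *Weakly, $\mu_{i_N}\to\mathrm{Law}(\zeta,Z)$ and $\nu_{i_N}\to dr\otimes\mathrm{Law}(Z)$. The integrals of $\|Z\|_T$ converge as well.*
3. *$\limsup_N\max_iU^i_T<\infty$.*

*Proof.* Let $D_i$ be the distance from $r_i$ to its $(v+1)$-th nearest neighbor. Binomial tail bounds give $\mathbb P(|D_i/\varepsilon-1|>\eta)\le2e^{-c_\eta v}$ for large $N$. Given $r_i$ and $D_i<1/2$, the pairs $((r_j-r_i)/D_i,Z^j)$, $j\in\mathcal V(i)$, are $v$ independent copies of $(\zeta,Z)$.

Let $\varphi$ be a bounded test function, or $\|Z\|_T$. By Cramér's bound, its average over these pairs deviates from its mean by more than $\eta$ with probability exponentially small in $v$. For the macrocircuit, the inequality
$$\log\mathbb E\,e^{x\chi_{ij}\varphi(r_j,Z^j)}\le\beta\,(\mathbb E\,e^{x\varphi}-1),$$
used for small $|x|$, gives a deviation probability exponentially small in $N\beta$.

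By (H4), these probabilities are summable over $i\le N$ and over $N$. Apply the Borel–Cantelli lemma to a countable convergence-determining family of test functions and to integer $T$. This gives 1 and 2.

Let $A_N=\max_iU^i_T$, which is finite. By (H3) and 2,
$$A_N\le C'+\gamma\Big(\bar J+\sup_r\int J(r,q)\,dq+o(1)\Big)A_N,$$
which gives 3. ∎

We call the realizations in this event *typical*.

## 2. Analysis of the limit equation

### 2.1 Response functions

Write $Y_s(r)=Z_s+I(s,r)$, $g^+=g$ and $g^-(x)=g(x-)$. Let $\mathcal U$ be the set of locally bounded Borel functions $u:\mathbb R\times\Gamma\to[0,\infty)$ that are nondecreasing in time and vanish for $t<0$. An upper semicontinuous element of $\mathcal U$ is right-continuous in time. A lower semicontinuous one is left-continuous.

For $u\in\mathcal U$, the mean spike count and the macrocircuit input are
$$\Lambda^\pm[u](t,r)=\mathbb E\,g^\pm\Big(\sup_{0\le s\le t}\{Y_s(r)+u(s,r)\}\Big),$$
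$$H^\pm[u](t,r)=\int_\Gamma J(r,q)\,\Lambda^\pm[u]\big(t-|r-q|/c,\,q\big)\,dq,$$
with $\Lambda^\pm=0$ at negative times. The counterpart of the mean-field equation of [18] is
$$u=\bar J\,\Lambda^+[u]+H^+[u].\tag{2}$$

Already for $J=0$, equation (2) can have several solutions [4, Example 2.4]. To select one, we need to know how the neurons at $P=(t,r)$ would react if their input were suddenly raised to $x$. This is recorded by the nondecreasing *response function*
$$f_P^\pm[u](x)=H^\pm[u](P)+\bar J\,\mathbb E\,g^\pm\Big(\max\Big\{\sup_{0\le s<t}\{Y_s(r)+u(s,r)\},\ Y_t(r)+x\Big\}\Big).$$
Equation (2) says that $u(P)$ is a fixed point of $f^+_P[u]$.

### 2.2 Front speeds

In units of $\ell$, a neighbor at relative position $\varepsilon z$ has limiting displacement $\kappa z$ and limiting delay
$$\vartheta(z)=1-\kappa+\kappa|z|/c .$$
Note that $\vartheta(z)>0$ for $z\ne0$. The largest speed at which a microcircuit can relay a signal is
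$$c_\kappa=\sup_{z\in\mathbb B\setminus\{0\}}\frac{\kappa|z|}{\vartheta(z)}=\frac{\kappa}{1-\kappa+\kappa/c}\le c .$$

For $\lambda>0$, put
$$A_\lambda(z)=\kappa z_1-\lambda\vartheta(z),\qquad K_\lambda F(y)=\mathbb E\,F\big(y+A_\lambda(\zeta)\big).$$
Formally, a planar front $V((\lambda t-e\cdot r)/\ell)$ in a medium with response $f$ solves $V=K_\lambda[f(V)]$. We use an inequality instead, which avoids any question of existence of waves.

Let $f$ be nondecreasing, $a<b$ and $\theta\in\mathbb R$. A *profile from $a$ to $b$ with speed $\lambda$ and tolerance $\theta$* is a nondecreasing function $V:\mathbb R\to[a,b]$, equal to $a$ near $-\infty$ and to $b$ near $+\infty$, such that
$$V\le\max\big\{a,\ K_\lambda[f(V+\theta)]+\theta\big\}.\tag{3}$$
It remains a profile if $\lambda$ is decreased or $\theta$ is increased. With $\sup\emptyset=0$, define
$$
\begin{aligned}
S_f^-(a,b)&=\sup\{\lambda>0:\text{ a profile exists for some }\theta<0\},\\
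S_f^+(a,b)&=\sup\{\lambda>0:\text{ a profile exists for every }\theta>0\}.
\end{aligned}
$$

The value $+\infty$ corresponds to a spontaneous avalanche, which needs no help from neighboring microcircuits. The next lemma shows that a jump which has to overcome an obstacle moves at finite speed.

**Lemma 2.** *If $f(x_0+\theta)+\theta<x_0$ for some $x_0\in[a,b)$, then every profile from $a$ to $b$ with tolerance $\theta$ has speed at most $c_\kappa$.*

*Proof.* If $\lambda>c_\kappa$, then $A_\lambda(\zeta)<0$ almost surely. Let $y_0=\sup\{y:V(y)\le x_0\}$, which is finite. Then
$$\limsup_{y\downarrow y_0}K_\lambda[f(V+\theta)](y)+\theta\le f(x_0+\theta)+\theta<x_0 .$$
By (3), $V\le x_0$ slightly to the right of $y_0$, a contradiction. ∎

Where no profile exists, there is a barrier.

**Lemma 3.** *If $\lambda>S_f^+(a,b)$, there are $\theta>0$ and a nondecreasing $W:\mathbb R\to[a+\theta,b+\theta]$ such that $W=b+\theta$ on $[0,\infty)$, $W(-\infty)<b$, and*
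$$W\ge\min\big\{b+\theta,\ K_\lambda[f(W)]+\theta\big\}.\tag{4}$$

*Proof.* Choose $0<\theta<(b-a)/2$ such that no profile has speed $\lambda$ and tolerance $2\theta$. Let $W_0$ equal $a+\theta$ on $(-\infty,0)$ and $b+\theta$ on $[0,\infty)$. Set $W_{n+1}=a+\theta$ on $(-\infty,-n)$, and
$$W_{n+1}=\max\big\{W_0,\ \min\{b+\theta,\ K_\lambda[f(W_n+\theta)]+\theta\}\big\}\quad\text{on }[-n,\infty).$$
These functions are nondecreasing in $y$ and in $n$. Their limit $W$ satisfies (4), because $\lim_nf(W_n+\theta)\ge f(W)$.

Suppose that $W(-\infty)\ge b$. Then $W_n(-1)\ge b-\theta$ for some $n$. Define $V=a$ where $W_n=a+\theta$, and $V=\min\{b,W_n+\theta\}$ elsewhere. This function is nondecreasing, equals $a$ near $-\infty$ and $b$ on $[-1,\infty)$, and satisfies $|V-W_n|\le\theta$. At a point $y\le-1$ where $V>a$,
$$V\le W_{n+1}+\theta\le K_\lambda[f(W_n+\theta)]+2\theta\le K_\lambda[f(V+2\theta)]+2\theta .$$
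The last expression is nondecreasing in $y$, so it also bounds $V$ for $y>-1$. Thus $V$ is a profile with tolerance $2\theta$, which was excluded. ∎

### 2.3 Solutions and the comparison principle

The backward cone of speed $\lambda$ at $P=(t,r)$ is
$$C_\lambda(P)=\{(t-h,r'):h>0,\ |r'-r|\le\lambda h\}.$$
An inequality is said to hold *on $C_\lambda(P)$* if it holds at all points of the cone sufficiently close to $P$.

**Definition 4.** An upper semicontinuous $u\in\mathcal U$ is a *subsolution* if, at every $P=(t,r)$ with $t\ge0$, the value $b=u(P)$ and the response $f=f_P^+[u]$ satisfy:

- (i) $b\le f(b)$;
- (ii) if $a<b$ and $u\le a$ on $C_\lambda(P)$, then $\lambda\le S_f^+(a,b)$.

A lower semicontinuous $u\in\mathcal U$ is a *supersolution* if, at every $P=(t,r)$ with $t>0$, the value $a=u(P)$ and the response $f=f_P^-[u]$ satisfy:

- (i′) $a\ge f(a)$;
- (ii′) if $b>a$ and $0<\lambda<S_f^-(a,b)$, then $u\le b$ on $C_\lambda(P)$.

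A *solution* is a pair $\underline u\le\overline u$, consisting of a supersolution and a subsolution that agree almost everywhere. We write $u$ for either of them.

Condition (ii) forbids a jump from moving faster than the local response allows. Condition (ii′) forbids it from moving more slowly: a higher level in the cone would already have reached $P$.

**Theorem 5 (comparison).** *Let $\delta>0$. Let $u$ be a subsolution for the noise $Z$ and drive $I$. Let $w$ be a supersolution for a noise $\tilde Z$ and drive $I+\delta$.*

*(a) If $\tilde Z=Z$, then $u(t,r)\le w(t+,r)$ everywhere.*

*(b) Suppose that $g$ is bounded, $0<\eta\le\delta/4$, and*
$$(\bar J+\|J\|_\infty)\,\|g\|_\infty\,\mathbb P\big(\|Z-\tilde Z\|_T>\delta/8\big)\le\eta/8 .$$
*Then $u(t,r)\le w(t+,r)+\eta$ for $t<T$.*

*Proof.* In case (a), fix any $T$ and $\eta\in(0,\delta/4]$. Let $\rho>0$ be small, and put $R(t)=\rho\,(1-t/(2T))$. Call a pair $P=(t,r)$, $Q=(t',r')$ *admissible* if $t,t'\in[0,T]$ and
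$$\omega=(\omega_0,\bar\omega):=(t'-t-2\rho,\ r'-r)\quad\text{satisfies}\quad|\omega|\le R(t).$$
Call it a *violation* if moreover $u(P)\ge w(Q)+\eta$. We show that there is no violation for small $\rho$. Taking $\omega=0$ and letting $\rho\to0$, and then $\eta\to0$ in case (a), proves the theorem.

By semicontinuity, the violations form a compact set. Suppose it is nonempty, and choose a violation with the smallest $t'$. Since $w$ is nondecreasing in time, $Q$ cannot be moved to an earlier time without losing admissibility. Hence $|\omega|=R:=R(t)$ and $\omega_0\le0$. Also $t'\ge\rho>0$. Set
$$a=w(Q),\qquad b=u(P),\qquad f=f^+_P[u],\qquad \tilde f=f_Q^-[w],$$
each response being computed with its own noise and drive.

*Step 1: comparison of the responses.* We claim that, for $\rho$ small enough independently of the violation,
$$f(x+\delta/2)\le\tilde f(x)+\eta/4\qquad\text{for all }x\le\sup_{[0,T]\times\Gamma}u.\tag{5}$$

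For $0\le s\le t$ and $q\in\Gamma$, put $(s',q')=(s,q)+Q-P$. The pair formed by these two points is admissible, because $R$ decreases. By minimality,
$$u(s,q)<w(s',q')+\eta\qquad\text{if }s<t.\tag{6}$$

Let $\tilde Y=\tilde Z+I+\delta$. Let $E$ be the event that $\|Z-\tilde Z\|_T\le\delta/8$ and that $Z$ varies by at most $\delta/16$ over time lags up to $3\rho$ in $[0,T]$. For small $\rho$, uniform continuity of $I$ gives $Y_s(q)\le\tilde Y_{s'}(q')-3\delta/4$ on $E$. Hence, on $E$ and for $s<t$,
$$Y_s(q)+u(s,q)\le\tilde Y_{s'}(q')+w(s',q')-\delta/4,$$
$$Y_t(r)+x+\delta/2\le\tilde Y_{t'}(r')+x-\delta/4 .$$

Since $g^+(y-\delta/4)\le g^-(y)$, these inequalities compare the local terms of $f$ and $\tilde f$ on $E$. They also compare the macrocircuit terms. Indeed, for $q\neq r$ these involve only times $s<t$, and $|r'-q'|=|r-q|$.

Two errors remain. Replacing $J(r,q)$ by $J(r',q')$ costs $o(1)$ as $\rho\to0$. On $E^c$, the integrands defining $f$ are at most $C(1+\|Z\|_T)$. Their contribution is $o(1)$ in case (a), and at most $\eta/8+o(1)$ in case (b). This proves (5).

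By (i′) and (5),
$$f(a+\delta/2)\le a+\eta/4.\tag{7}$$
Since $a+\eta\le b\le f(b)$, it follows that $b>a+\delta/2\ge a+2\eta$.

*Step 2: the jump of $u$ is fast.* Let $\lambda>0$ satisfy
$$\lambda|\bar\omega|<|\omega_0|+\rho R/(2T).\tag{8}$$
Replace $P$ by $P_h=(t-h,r+hy)$, with $|y|\le\lambda$. The new displacement has norm
$$|\omega+h(1,-y)|\le R+h\,\frac{\lambda|\bar\omega|-|\omega_0|}{R}+O(h^2)<R(t-h)$$
for small $h$. If $t-h\ge0$, then $P_h$ forms an admissible pair with a point slightly earlier than $Q$ at the same location. By minimality, $u(P_h)\le a+\eta$. This also holds if $t-h<0$. Condition (ii) now gives
$$S_f^+(a+\eta,b)\ge\lambda\qquad\text{for every }\lambda\text{ satisfying (8)}.\tag{9}$$

By (7), Lemma 2 applies with $x_0=a+\eta$ and $\theta=\eta/4$. So the left side of (9) is finite, and $\bar\omega\ne0$. With $\lambda_0=|\omega_0|/|\bar\omega|$, we conclude that
$$S_f^+(a+\eta,b)>\lambda_0 .$$

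*Step 3: the jump of $w$ is slow.* Let $\lambda>\lambda_0$ and $Q_h=(t'-h,\ r'-\lambda h\,\bar\omega/|\bar\omega|)$. At $h=0$, the norm of the displacement of $(P,Q_h)$ has derivative $(|\omega_0|-\lambda|\bar\omega|)/R<0$. So this pair is admissible for small $h>0$, and minimality gives $w(Q_h)>b-\eta$. As $Q_h\in C_\lambda(Q)$, condition (ii′) yields
$$S^-_{\tilde f}(a,b-\eta)\le\lambda_0 .$$

*Step 4: contradiction.* By Step 2, there is a profile $V$ for $f$ from $a+\eta$ to $b$, with speed $\lambda>\lambda_0$ and tolerance $\eta/4$. Put $\tilde V=V-\eta$. By (5) and $\delta\ge4\eta$,
$$\tilde V\le\max\big\{a,\ K_\lambda[f(\tilde V+5\eta/4)]-3\eta/4\big\}\le\max\big\{a,\ K_\lambda[\tilde f(\tilde V-\eta/2)]-\eta/2\big\}.$$
Thus $\tilde V$ is a profile for $\tilde f$ from $a$ to $b-\eta$, with negative tolerance and speed $\lambda>\lambda_0$. This contradicts Step 3. ∎

### 2.4 The velocity of a smooth front

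We now check that Definition 4 prescribes a single velocity in the classical situation. The result is not needed for convergence.

Call $f$ *bistable on $[a,b]$* if it is Lipschitz near $[a,b]$, strictly increasing on $[a,b]$, has exactly three fixed points $a<x_*<b$ there, and is a strict contraction near $a$ and near $b$.

**Proposition 6.** *Let $\Theta$ be a positive $C^1$ function near $r_0$, and let $P=(\Theta(r_0),r_0)$. Suppose that the two members of a solution agree near $P$ off the graph of $\Theta$, with limits $a<b$ at $P$ from below and from above the graph. Suppose also that $f_P^-[\underline u]=f_P^+[\overline u]=f$ is bistable on $[a,b]$. Then*
$$\frac1{|\nabla\Theta(r_0)|}=S_f^+(a,b)\le c_\kappa .$$

*Proof.* Put $\lambda_*=1/|\nabla\Theta(r_0)|\in(0,\infty]$. For $\lambda<\lambda_*$ and any $\eta>0$, we have $\overline u\le a+\eta$ on $C_\lambda(P)$. A profile starting from $a+\eta$ can be made to start from $a$ by adding $\eta$ to its tolerance. So (ii) gives $\lambda_*\le S_f^+(a,b)$.

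For $\lambda>\lambda_*$, the cone meets the region above the graph arbitrarily close to $P$. So (ii′) gives $S_f^-(a,b')\le\lambda_*$ for all $b'\in(a,b)$. Lemma 2 gives $S_f^+(a,b)\le c_\kappa$.

It remains to show that if $0<\lambda'<\lambda<S_f^+(a,b)$, then $S_f^-(a,b')\ge\lambda'$ for some $b'\in(a,b)$.

Take profiles of speed $\lambda$ and tolerance $1/n$. Translate them so that they cross a fixed level of $(a,x_*)$ at $0$. A pointwise subsequential limit satisfies
$$V\le K_\lambda[f(V)].\tag{10}$$
It is nonconstant, and $V(-\infty)=a$ because $f(x)<x$ on $(a,x_*)$. Since $\lambda<c_\kappa$, the law of $A_\lambda(\zeta)$ has no atoms. Replacing $V$ by $K_\lambda[f(V)]$, we may therefore assume that $V$ is continuous.

No nonconstant nondecreasing solution of (10) takes all its values in $[a,x_*]$. Otherwise $F=f(V)$ would satisfy $K_\lambda F\ge V\ge F$, whereas
$$\int_{\mathbb R}(K_\lambda F-F)\,dy=-\lambda\,\mathbb E[\vartheta(\zeta)]\,\big(F(+\infty)-F(-\infty)\big)<0 .$$
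In particular, $b_1=V(+\infty)>x_*$.

Let $F=f(V)$ and $D=K_{\lambda'}F-V$, a continuous nonnegative function. Suppose that $D(y)=0$. Then $F(y+A_\lambda(z))=F(y+A_{\lambda'}(z))$ for all $z\in\mathbb B$. So the right derivative of $F$ vanishes on the interval $y+A_\lambda(\mathbb B)$, except perhaps at one point. This interval contains $y$. Hence $V$ is constant on it and on $y+A_{\lambda'}(\mathbb B)$, and its value is a fixed point of $f$. This value is not $x_*$, since $\min\{V,x_*\}$ would then satisfy (10).

Choose $k<1$ and $\eta_0>0$ such that $f$ is $k$-Lipschitz within $2\eta_0$ of $a$ and within $2\eta_0$ of $b$. Let $O$ be the open set of those $y$ for which $|V-a|<\eta_0$ throughout $y+A_{\lambda'}(\mathbb B)$, or $|V-b|<\eta_0$ throughout it. The set $O$ contains the zeros of $D$ and a neighborhood of $-\infty$. If $b_1=b$, it also contains a neighborhood of $+\infty$. Otherwise $D(+\infty)=f(b_1)-b_1>0$. Therefore $\inf_{O^c}D>0$.

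We finish with an argument of Fife–McLeod type [9]. Choose $p>0$ with $k(1+2p)+p\le1$. For small $\eta>0$, set
$$\tilde V=\min\big\{b_1-(1+p)\eta,\ \max\{a,V-\eta\}\big\}\ \ge\ V-(1+p)\eta .$$
Then $K_{\lambda'}[f(\tilde V-p\eta)]-p\eta\ge V-\eta$. On $O$ this follows from the contraction property, and on $O^c$ from the lower bound on $D$. So $\tilde V$ is a profile of speed $\lambda'$ and tolerance $-p\eta$, from $a$ to a level below $b$. ∎

## 3. Convergence and propagation of chaos

Fix a typical realization. Define
$$u^*(t,r)=\limsup_{N\to\infty,\ (t',r_i)\to(t,r)}U^i_{t'},\qquad u_*(t,r)=\liminf_{N\to\infty,\ (t',r_i)\to(t,r)}U^i_{t'} .$$
By Proposition 1, both functions belong to $\mathcal U$. They are upper and lower semicontinuous respectively, and $u_*\le u^*$. These limits take every neuron into account. This matters because a vanishing fraction of the network can start a front.

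### 3.1 Averaging over the two circuits

**Lemma 7.** *Let $(t_N,r_{i_N})\to P=(t,r)$ along a subsequence, and let $\psi$ be a bounded Borel function on $\mathbb B$. Consider all sequences $j_N\in\mathcal V(i_N)$ for which $(r_{j_N}-r_{i_N})/\varepsilon$ has a limit $z\ne0$, and write $s_N=t_N-\tau_{i_Nj_N}$.*

*(a) If $t\ge0$ and $\limsup U^{j_N}_{s_N}\le\psi(z)$ for all such sequences, then*
$$\limsup U^{i_N}_{t_N}\le\mathbb E\,f_P^+[u^*](\psi(\zeta)).$$

*(b) If $t>0$ and $\liminf U^{j_N}_{s_N}\ge\psi(z)$ for all such sequences, then*
$$\liminf U^{i_N}_{t_N}\ge\mathbb E\,f_P^-[u_*](\psi(\zeta)).$$

*Proof.* By Skorokhod's representation theorem, we can choose $j_N$ uniformly in $\mathcal V(i_N)$, on an auxiliary probability space, so that $((r_{j_N}-r_{i_N})/\varepsilon,Z^{j_N})\to(\zeta,Z)$ almost surely. The microcircuit input of $i_N$ is $\bar J\,\mathbb E M^{j_N}_{s_N}$. These spike counts are bounded by $C(1+\|Z^{j_N}\|_{t+1})$, so they are uniformly integrable by Proposition 1.

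In case (a), take near-maximizing times in the supremum defining $M^{j_N}_{s_N}$, and a subsequential limit $s$. If $s<t$, the limiting value is at most $Y_s(r)+u^*(s,r)$. If $s=t$, monotonicity of $U^{j_N}$ bounds it by $Y_t(r)+\psi(\zeta)$. As $g$ is nonnegative, nondecreasing and upper semicontinuous,
$$\limsup M^{j_N}_{s_N}\le g^+\Big(\max\Big\{\sup_{0\le s<t}\{Y_s(r)+u^*(s,r)\},\ Y_t(r)+\psi(\zeta)\Big\}\Big).$$
In case (b), evaluate the supremum at each fixed $s<t$ and at $s_N$. This gives the corresponding lower bound, with $g^-$ and $u_*$. In both cases, Fatou's lemma gives the local term of the response.

Apply the same representation to the normalized measures $\nu_{i_N}$, whose total masses tend to $1$. Now $(r_{j_N},Z^{j_N})\to(q,Z)$ with $q$ uniform, and the delayed time tends to $t-|r-q|/c$. This limit is nonzero for almost every $q$. The same reasoning, using only the definitions of $u^*$ and $u_*$, places the limit points of the macrocircuit input between $H^-[u_*](P)$ and $H^+[u^*](P)$. ∎

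### 3.2 Motion of the fronts

**Proposition 8.** *The function $u^*$ is a subsolution, and $u_*$ is a supersolution.*

*Proof.* Conditions (i) and (i′) are Lemma 7 with $\psi\equiv u^*(P)$ and $\psi\equiv u_*(P)$.

For the cone conditions, we compare the network with spherical barriers. Microcircuit delays are at most $C\ell$. For each $N$, they are also bounded below by a positive number. So if a barrier inequality fails in a time window, we can choose a failure whose delayed times all precede every failure in the window. We call it a *first failure*.

*Condition (ii).* Let $P=(t,r)$, $f=f^+_P[u^*]$ and $a<b=u^*(P)$. Suppose that $u^*\le a$ on $C_\lambda(P)$, but that
$$S_f^+(a,b)<\lambda_1<\lambda_2<\lambda_3<\lambda .$$
Take $\theta$ and $W$ from Lemma 3 for the speed $\lambda_1$. There is a neighborhood $\mathcal N$ of $P$ in which all inputs are less than $b+\theta$ for large $N$.

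For small $\rho>0$, put
$$\eta=(\lambda-\lambda_3)\rho,\qquad\phi(s,q)=\lambda_3(s-t)+|q-r|-\eta .$$
We claim that, for some $\rho$ and all large $N$,
$$U^j_s\le W\big(\phi(s,r_j)/\ell\big)\quad\text{whenever }(s,r_j)\in\mathcal N,\ \ t-\rho\le s\le t+\frac{\eta}{2\lambda_3}.\tag{11}$$
Since $\phi(P)<0$, this gives $u^*(P)\le W(-\infty)<b$, a contradiction.

For fixed small $\rho$ and large $N$, the inequality in (11) holds in the initial layer $t-\rho-C\ell\le s\le t-\rho$. Indeed, where $\phi\ge0$ the barrier equals $b+\theta$. Where $\phi<0$, the point lies within $O(\ell)$ of the compact section of $C_\lambda(P)$ at time $t-\rho$, so the input is less than $a+\theta$.

If the claim is false, we can choose $\rho\to0$ and $N\to\infty$ such that $\ell/\rho\to0$, the inequality holds in the initial layer, and there is a first failure $(t_N,i_N)$. Put $y_N=\phi(t_N,r_{i_N})/\ell$. Then $W(y_N)<b+\theta$, so $y_N<0$ and $(t_N,r_{i_N})\to P$. By (4),
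$$U^{i_N}_{t_N}>K_{\lambda_1}[f(W)](y_N)+\theta .\tag{12}$$
Pass to a subsequence along which $y_N\to y\in[-\infty,0]$.

Suppose that $y$ is finite. Then $|r_{i_N}-r|\ge\eta/2-O(\ell)\gg\ell$, and we may assume that the direction of $r_{i_N}-r$ converges to a unit vector $e$. For neighbors as in Lemma 7,
$$\phi(s_N,r_{j_N})/\ell\to y+\kappa\,e\cdot z-\lambda_3\vartheta(z).$$
These neighbors satisfy the barrier inequality, and $\vartheta(z)>0$. So Lemma 7(a) applies with $\psi(z)=W(y+\kappa\,e\cdot z-\lambda_2\vartheta(z))$. Rotation invariance and Fatou's lemma give
$$\limsup U^{i_N}_{t_N}\le K_{\lambda_2}[f(W)](y)\le\liminf K_{\lambda_1}[f(W)](y_N),$$
which contradicts (12).

If $y=-\infty$, Lemma 7(a) applies with $\psi\equiv W(-\infty)$. It gives $\limsup U^{i_N}_{t_N}\le f(W(-\infty))$, again contradicting (12). This proves (11), and hence (ii).

*Condition (ii′).* Let $P=(t,r)$ with $t>0$, $f=f_P^-[u_*]$ and $a=u_*(P)<b$. Suppose that
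$$0<\lambda<\lambda_2<\lambda_1<S_f^-(a,b).$$
Take a profile of speed $\lambda_1$ with negative tolerance, and lower it by a small $\theta\in(0,b-a)$. The resulting function $V$ goes from $a-\theta$ to $b-\theta$ and satisfies
$$V\le\max\{a-\theta,\ K_{\lambda_1}[f(V)]-\theta\}.$$
There is a neighborhood $\mathcal N$ of $P$ in which all inputs exceed $a-\theta$ for large $N$.

Suppose that $u_*(t-\rho_k,q_k)>b$, with $\rho_k\downarrow0$ and $|q_k-r|\le\lambda\rho_k$. For each $k$ there is $\eta_k\in(0,\rho_k)$ such that, for large $N$, we have $U^j_s\ge b$ whenever $|r_j-q_k|\le2\eta_k$ and $|s-t+\rho_k|\le\eta_k$. Put
$$\phi_k(s,q)=\lambda(s-t+\rho_k)+\eta_k-|q-q_k| .$$
We claim that, for some $k$ and all large $N$,
$$U_s^j\ge V\big(\phi_k(s,r_j)/\ell\big)\quad\text{whenever }(s,r_j)\in\mathcal N,\ \ |s-t|\le\rho_k.\tag{13}$$
Since $\phi_k(P)\ge\eta_k>0$, this gives $u_*(P)\ge b-\theta>a$, a contradiction.

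For fixed $k$ and large $N$, the inequality holds in the initial layer $t-\rho_k-C\ell\le s\le t-\rho_k$. There, the barrier exceeds $a-\theta$ only within $\eta_k+O(\ell)$ of $q_k$.

If the claim is false, choose $N=N_k$ so large that the inequality holds in this layer, $\ell/\eta_k\to0$, and there is a first failure $(t_N,i_N)$. Put $y_N=\phi_k(t_N,r_{i_N})/\ell$. Then $V(y_N)>a-\theta$. Hence $y_N$ is bounded below, $(t_N,r_{i_N})\to P$, and
$$U^{i_N}_{t_N}<K_{\lambda_1}[f(V)](y_N)-\theta.\tag{14}$$

If $y_N\to y\in\mathbb R$ along a subsequence, then $|r_{i_N}-q_k|\ge\eta_k-O(\ell)\gg\ell$. As above, Lemma 7(b) applies with $\psi(z)=V(y+\kappa\,e\cdot z-\lambda_2\vartheta(z))$ for some unit vector $e$. It gives
$$\liminf U^{i_N}_{t_N}\ge K_{\lambda_2}[f(V)](y)\ge\limsup K_{\lambda_1}[f(V)](y_N).$$
If $y_N\to+\infty$, it applies with $\psi\equiv b-\theta$ and gives $\liminf U^{i_N}_{t_N}\ge f(b-\theta)$. Both conclusions contradict (14). This proves (13), and hence (ii′). ∎

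### 3.3 The convergence theorem

**Theorem 9.** *Assume (H1)–(H4). There is an at most countable set $\Delta\subset\mathbb R$ such that the following hold for the drive $I+\delta$ whenever $\delta\notin\Delta$.*

*(a) There is a solution $u$ in the sense of Definition 4, unique up to null sets. It satisfies (2) almost everywhere.*

*(b) There is a deterministic set $\mathcal G\subset(0,\infty)\times\Gamma$ of full Lebesgue measure such that, almost surely,*
$$U^{i_N}_{t_N}\to u(t,r)\qquad\text{whenever }(t_N,r_{i_N})\to(t,r)\in\mathcal G .$$

*(c) If $\kappa=0$, then $u$ agrees almost everywhere with the least $w\in\mathcal U$ satisfying $w=\bar J\Lambda^-[w]+H^-[w]$ for $t>0$.*

*The set $\Delta$ and the limit depend on the sequences $v,\beta,\tau_s$ only through $\kappa$.*

*Proof.* Fix one typical realization. Let $u_*^\delta\le u^{*,\delta}$ be its two limits for the drive $I+\delta$. They are nondecreasing in $\delta$. Put
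$$\underline w^\delta=\sup_{\delta'<\delta}u_*^{\delta'},\qquad\overline w^\delta=\inf_{\delta'>\delta}u^{*,\delta'} .$$

Let $\overline u$ be any subsolution and $\underline u$ any supersolution for $I+\delta$. For $\delta'<\delta<\delta''$, Proposition 8, Theorem 5(a) and one-sided continuity in time give
$$\overline u(t,r)\le u_*^{\delta''}(t+,r)\le u^{*,\delta''}(t,r),\qquad u_*^{\delta'}(t,r)\le u^{*,\delta'}(t-,r)\le\underline u(t,r).$$
Hence
$$\underline w^\delta\le\underline u\quad\text{and}\quad\overline u\le\overline w^\delta.\tag{15}$$

Consider the bounded nondecreasing function
$$m(\delta)=\int_0^\infty\!\!\int_\Gamma e^{-t}\arctan u_*^\delta(t,r)\,dr\,dt .$$
By Theorem 5(a), $u^{*,\delta'}\le u_*^{\delta''}$ almost everywhere when $\delta'<\delta''$. The corresponding integrals of $\underline w^\delta$ and $\overline w^\delta$ are therefore $m(\delta-)$ and $m(\delta+)$. Put the discontinuities of $m$ in $\Delta$. For any other $\delta$, the set $\mathcal G=\{t>0,\ \underline w^\delta=\overline w^\delta\}$ has full measure.

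By (15), the pair $(u_*^\delta,u^{*,\delta})$ is a solution, and every solution agrees with it on $\mathcal G$. The bounds (15) also apply to the two limits of any other typical realization, for any sequences satisfying (H4) with the same $\kappa$. This proves existence, uniqueness, (b) and the final assertion.

Next, the quantity
$$\Sigma^\delta(t,r)=\sup_{0\le s\le t}\{Z_s+I(s,r)+\delta+\underline w^\delta(s,r)\}$$
is strictly increasing in $\delta$. For each of the countably many discontinuities $x$ of $g$, the sets $\{\Sigma^\delta=x\}$ are thus disjoint. Only countably many of them have positive $dt\,dr\,d\mathbb P$-measure. Add those values of $\delta$ to $\Delta$.

For almost every $r$, the monotone functions $\underline w^\delta(\cdot,r)$ and $\overline w^\delta(\cdot,r)$ agree at their continuity times. At such a time $t>0$, the supremum defining $\Sigma^\delta$ is the same for both, because $Y$ is continuous. Hence $\Lambda^-[\underline w^\delta]=\Lambda^+[\overline w^\delta]$ almost everywhere. By Fubini's theorem, the same holds for $H^\pm$. Conditions (i) and (i′) now give (2).

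For (c), start from $w_0=0$. Let $w_{n+1}=\bar J\Lambda^-[w_n]+H^-[w_n]$ for $t>0$, and $w_{n+1}=0$ otherwise. These functions increase, are lower semicontinuous by Fatou's lemma, and are bounded by $u_*^\delta$. Since $g^-$ is left-continuous, their limit $w$ is the least fixed point.

The function $w$ satisfies (i′). Lemma 2, with $x_0=a$ and $\theta<0$, then gives $S^-_f(a,b)\le c_0=0$. So (ii′) holds trivially and $w$ is a supersolution. By (15), $\underline w^\delta\le w\le u_*^\delta$, which proves (c). ∎

For $\delta\in\Delta$, (15) still confines the network asymptotically between $\underline w^\delta$ and $\overline w^\delta$.

**Corollary 10 (propagation of chaos).** *Let $\delta\notin\Delta$. Almost surely, for each fixed neuron $i$ and almost every $t>0$,*
$$M^i_t\longrightarrow g\Big(\sup_{0\le s\le t}\{Z^i_s+I(s,r_i)+\delta+u(s,r_i)\}\Big).$$
*The limiting processes are independent and identically distributed.*

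*Proof.* By (15), the limit points of the supremum in (1) lie between the suprema computed with $\underline w^\delta(\cdot,r_i)$ and with $\overline w^\delta(\cdot,r_i)$. By the preceding proof and Fubini's theorem, almost surely these two suprema coincide for almost every $t$, at a continuity point of $g$. The limit is a fixed function of $(r_i,Z^i)$. ∎

### 3.4 An explicit front

Take $d=2$, $J=0$, $\bar J>0$, $g=\mathbf 1_{[1,\infty)}$ and $Z=\sigma B$. Then $U^i_t/\bar J$ is the fraction of $\mathcal V(i)$ whose spikes have reached neuron $i$. Let $I=I(r)>1-\bar J/2$. Assume that the stimulated region $A=\{I\ge1\}$ is nonempty and is the closure of $\{I>1\}$.

For $\kappa>0$, the function $G(\lambda)=\mathbb P(A_\lambda(\zeta)\ge0)$ decreases continuously and strictly from $1/2$ to $0$ on $[0,c_\kappa]$. Define
$$S(r)=G^{-1}\Big(\frac{(1-I(r))_+}{\bar J}\Big),\qquad\Theta(r)=\inf\int\frac{|dq|}{S(q)},$$
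where the infimum runs over paths from $A$ to $r$. For $\kappa=1$ we have $G(\lambda)=\pi^{-1}\arccos(\lambda/c)$, so that
$$S(r)=c\,\cos\Big(\pi\,\frac{(1-I(r))_+}{\bar J}\Big).$$

**Proposition 11.** *In this setting, fix $T,\eta>0$ and let $\sigma\ge0$ be small enough. Almost surely, for all large $N$, all $i\le N$ and all $t\le T$, the following hold.*

*(a) If $\kappa>0$, then $U^i_t\le\eta$ when $t\le\Theta(r_i)-\eta$, and $U^i_t\ge\bar J-\eta$ when $t\ge\Theta(r_i)+\eta$.*

*(b) If $\kappa=0$, then $U^i_t\le\eta$ when $\operatorname{dist}(r_i,A)\ge\eta$.*

*Proof.* Let $\kappa>0$. We first show that, for $Z=0$, the functions
$$\underline u=\bar J\,\mathbf 1_{\{t>\Theta(r)\}},\qquad\overline u=\bar J\,\mathbf 1_{\{t\ge\Theta(r)\}}$$
form a solution. Conditions (i) and (i′) are immediate. Write $x=1-I(r)$.

Condition (ii) needs checking only when $t=\Theta(r)$, with $0\le a<b=\bar J$. If $x>0$, following a minimizing path backwards shows that $\overline u\le a$ on $C_\lambda(P)$ forces $\lambda\le S(r)$. Thus $\bar JG(\lambda)\ge x$, which also holds if $x\le0$. Put
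$$V=\max\{a,\ \bar JK_\lambda\mathbf 1_{[0,\infty)}\}.$$
Then $V\ge x$ on $[0,\infty)$, so $f(V)\ge\bar J\mathbf 1_{[0,\infty)}$. Hence $V$ is a profile with tolerance $0$, and $\lambda\le S_f^+(a,\bar J)$.

Condition (ii′) needs checking only when $0<t\le\Theta(r)$. Then $x>0$, $a=0$ and $f=\bar J\mathbf 1_{(x,\infty)}$. A profile with negative tolerance must exceed $x$ somewhere. Evaluating (3) as $y\downarrow\inf\{V>x\}$ gives $x\le\bar JG(\lambda)$. So $S_f^-(0,b)\le S(r)$. By the definition of $\Theta$, $\underline u$ vanishes on $C_\lambda(P)$ for every $\lambda<S(r)$, which proves (ii′).

The same construction applies to the drives $I\pm\delta$ for small $\delta$. By the assumption on $A$, their arrival times converge uniformly to $\Theta$ as $\delta\to0$. Fix $\delta$ small, and then $\sigma$ small. Apply Theorem 5(b) twice, with horizon $T+1$: to $u^*$ and the noiseless supersolution for $I+\delta$, and to the noiseless subsolution for $I-\delta$ and $u_*$. Compactness turns the resulting bounds on $u^*$ and $u_*$ into (a).

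For $\kappa=0$, the function $\bar J\,\mathbf 1_{\{t>0,\ I(r)+\delta>1\}}$ is a noiseless supersolution for $I+\delta$, since (ii′) holds trivially. Theorem 5(b) gives (b). ∎

For instance, take $\tau_s=N^{-1/4}$ and $v=N^\alpha$ with $0<\alpha<1$. If $\alpha<1/2$, then $\kappa=0$ and the activity stays near the stimulated region. If $\alpha>1/2$, then $\kappa=1$ and a front crosses the whole field in finite time.

**Remark 12.** The verification of the noiseless solution used only that $A$ is nonempty, and not the closure assumption. If $\sigma=0$, $\kappa>0$ and $\max I=1$, both the front and $u\equiv0$ are solutions. So under (H1)–(H4), the exceptional set cannot be removed from Theorem 9(a).

## 4. Discussion

The two circuits enter the limit in different ways. The macrocircuit gives a delayed integral term, as for smooth interactions. The microcircuit gives the local term found in [18], and it also gives the law by which discontinuities move. Equation (2) is the same for every $\kappa$, but the solution selected by the network is not. Independence of the microcircuit size, which holds for Lipschitz interactions, survives for spiking neurons among networks with the same $\kappa$. In particular it holds when $\tau_s=0$, for all sizes allowed by (H4).

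The speed of a front is not a fixed parameter of the tissue. It is computed from the distribution of potentials just ahead of the front, which records earlier avalanches and long-range input. Noise, past activity and distant regions all act on propagation through the response function.

Several questions remain open here. We obtain no rate of convergence, and we do not know whether $\Delta$ can be taken empty for nondegenerate Brownian noise. Leak and inhibition destroy the monotonicity used in Theorem 5. Finally, Proposition 1 fails when $v$ is of order $\log N$. Rare atypical microcircuits may then start fronts of their own, as in bootstrap percolation [8], and Theorem 9 does not cover that regime.

## References

1. G. Barles, P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal.* 4 (1991).
2. G. Barles, P. E. Souganidis, A new approach to front propagation problems: theory and applications, *Arch. Rational Mech. Anal.* 141 (1998).
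3. M. J. Cáceres, J. A. Carrillo, B. Perthame, Analysis of nonlinear noisy integrate & fire neuron models: blow-up and steady states, *J. Math. Neurosci.* 1 (2011).
4. C. Cuchiero, S. Rigger, S. Svaluto-Ferro, Propagation of minimality in the supercooled Stefan problem, *Ann. Appl. Probab.* 33 (2023); arXiv:2010.03580.
5. F. Delarue, J. Inglis, S. Rubenthaler, E. Tanré, Particle systems with a singular mean-field self-excitation. Application to neuronal networks, *Stochastic Process. Appl.* 125 (2015).
6. F. Delarue, S. Nadtochiy, M. Shkolnikov, Global solutions to the supercooled Stefan problem with blow-ups: regularity and uniqueness, *Probab. Math. Phys.* 3 (2022).
7. G. B. Ermentrout, The analysis of synaptically generated traveling waves, *J. Comput. Neurosci.* 5 (1998).
8. V. Falgas-Ravry, A. Sarkar, Bootstrap percolation in random geometric graphs, arXiv:2110.12166.
9. P. C. Fife, J. B. McLeod, The approach of solutions of nonlinear diffusion equations to travelling front solutions, *Arch. Rational Mech. Anal.* 65 (1977).
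10. D. Golomb, G. B. Ermentrout, Continuous and lurching traveling pulses in neuronal networks with delay and spatially decaying connectivity, *Proc. Natl. Acad. Sci. USA* 96 (1999).
11. Y. Guo, Q. Yan, Particle systems with local interactions via hitting times and cascades on graphs, arXiv:2505.18448.
12. H. Ishii, G. E. Pires, P. E. Souganidis, Threshold dynamics type approximation schemes for propagating fronts, *J. Math. Soc. Japan* 51 (1999).
13. I. C. Kim, Uniqueness and existence results on the Hele-Shaw and the Stefan problems, *Arch. Rational Mech. Anal.* 168 (2003).
14. E. Luçon, W. Stannat, Mean field limit for disordered diffusions with singular interactions, *Ann. Appl. Probab.* 24 (2014).
15. S. Munoz, Free boundary regularity and well-posedness of physical solutions to the supercooled Stefan problem, arXiv:2506.18741.
16. S. Nadtochiy, M. Shkolnikov, Mean field systems on networks, with singular interaction through hitting times, *Ann. Probab.* 48 (2020).
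17. J. Nissel, R. Erazo-Toscano, R. Bhattarai, M. Osan, M. Chauhan, R. Osan, Periodically modulated traveling waves in integrate-and-fire networks: recursive speed law and propagation failure, arXiv:2609.33006.
18. J. Touboul, Spatially extended networks with singular multi-scale connectivity patterns, *J. Stat. Phys.* 156 (2014).
19. H. F. Weinberger, Long-time behavior of a class of biological models, *SIAM J. Math. Anal.* 13 (1982).
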